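# A Short Convergence Proof for Stochastic Proximal AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

SPAM is a stochastic proximal algorithm that maximizes the area under the ROC curve (AUC) using one example per iteration. Natole, Ying and Lyu (2018) proved that its last iterate has mean squared error $\mathcal O(\frac{\log T}{T})$ when the penalty is strongly convex. We give a short, self-contained proof of this theorem. The key fact is that, at each sufficiently small step, the mean squared error either contracts with no additive noise term or ends below a fixed multiple of the step size. Noise terms therefore never have to be summed. Under the original assumptions and step sizes, the argument removes the logarithm and also gives the original bound for polynomially decaying step sizes.

## 1. Introduction

Stochastic gradient methods suit streaming data because each update uses a single example. AUC, a standard criterion for imbalanced classification and bipartite ranking, is defined through pairs of examples, so these methods do not apply to it directly. For the least square loss, Ying et al. (2016) overcame this obstacle with a saddle point formulation.

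Natole et al. (2018) eliminated the auxiliary variables of that formulation and added a proximal step, obtaining the algorithm SPAM. Their main result, Theorem 3, is an $\mathcal O(\frac{\log T}{T})$ bound on the mean squared error. Their Theorem 2 gives $\mathcal O(T^{-\theta})$ for step sizes of order $t^{-\theta}$. Their proof has three stages. It establishes the saddle point identity and differentiates through it to show that the search direction is unbiased. It uses cocoercivity of the proximal map to obtain an additive recursion for the error. Finally, it unrolls the recursion and estimates the resulting sums of products, using inequalities of Smale & Yao (2006) when $\theta<1$.

In this paper, unbiasedness follows from exchanging two samples, with no need for the saddle point identity. We then square the optimality condition of the proximal step and show that the mean squared error $r_t$ satisfies

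$$
r_{t+1}\le\max\big\{(1-\mu\eta_t)\,r_t,\ \mathrm{const}\cdot\eta_t\big\}.
$$

For the step sizes $\eta_t=1/(\mu(t+1))$ of the main theorem, this says that $t\,r_t$ cannot increase to a value above a fixed level. That is already the theorem, without its logarithm. Only the optimality conditions of convex minimization are taken from outside.

Section 2 recalls the algorithm and proves unbiasedness, Section 3 proves the rates, and Section 4 concludes. The whole proof of the main theorem consists of Lemma 1, Lemma 2 and the few lines under Theorem 2.

## 2. Formulation and Algorithm

Let $z=(x,y)$ and $z'=(x',y')$ be independent samples from a distribution on $\mathcal X\times\{\pm1\}$, with $\mathcal X\subseteq\mathbb R^d$ and $p=\Pr(y=1)\in(0,1)$. The problem is to minimize $f+\Omega$, where

$$
f(\mathbf w)=p(1-p)\,\mathbb E\big[(1-\mathbf w^\top(x-x'))^2\,\big|\,y=1,\ y'=-1\big].
$$

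We keep the two assumptions of Natole et al. (2018).

- **(A1)** The penalty $\Omega$ is $\beta$-strongly convex with $\beta>0$ (and, as usual, proper and closed).
- **(A2)** For some $M>0$, every $x\in\mathcal X$ satisfies $\|x\|\le M$.

SPAM is defined through the function

$$
\begin{aligned}
F(\mathbf w,a,b,\alpha;z)={}&(1-p)(\mathbf w^\top x-a)^2\,\mathbb I_{[y=1]}+p(\mathbf w^\top x-b)^2\,\mathbb I_{[y=-1]}\\
&+2(1+\alpha)\,\mathbf w^\top x\,\big(p\,\mathbb I_{[y=-1]}-(1-p)\,\mathbb I_{[y=1]}\big)-p(1-p)\alpha^2 .
\end{aligned}
$$

Its search direction $G(\mathbf w;z)$ is the gradient of $F$ in the first argument, evaluated at $a=\mathbf w^\top\mathbb E[x|y=1]$, $b=\mathbf w^\top\mathbb E[x|y=-1]$ and $\alpha=b-a$. That is,

$$
G(\mathbf w;z)=\begin{cases}2(1-p)(\mathbf w^\top x-b-1)\,x,& y=1,\\ 2p\,(\mathbf w^\top x-a+1)\,x,& y=-1.\end{cases}\tag{1}
$$

Given i.i.d. samples $z_t$ and step sizes $\eta_t>0$, the iteration is

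$$
\mathbf w_{t+1}=\arg\min_{\mathbf w}\Big\{\tfrac12\big\|\mathbf w-\mathbf w_t+\eta_tG(\mathbf w_t;z_t)\big\|^2+\eta_t\Omega(\mathbf w)\Big\}.\tag{2}
$$

The starting point $\mathbf w_1$ is either fixed, or square integrable and independent of the samples.

### 2.1. Interpretation of the Search Direction

Both $f$ and $G$ can be written in terms of one pairwise residual. This gives the two properties of $G$ that we need.

**Lemma 1.** *Under (A2), for all $\mathbf w,\mathbf w'$ and $z$,*

$$
\mathbb E_z[G(\mathbf w;z)]=\nabla f(\mathbf w),\qquad \|G(\mathbf w;z)-G(\mathbf w';z)\|\le4M^2\|\mathbf w-\mathbf w'\|.
$$

*Proof.* Let $R=\mathbb I_{[y\ne y']}\,(\mathbf w^\top(x-x')-y)$, which changes sign when $z$ and $z'$ are exchanged. Then $f(\mathbf w)=\frac12\mathbb E[R^2]$, a convex quadratic, and (1) reads $G(\mathbf w;z)=2\,\mathbb E_{z'}[R]\,x$. Hence

$$
\nabla f(\mathbf w)=\mathbb E[R\,(x-x')]=2\,\mathbb E[R\,x]=\mathbb E[G(\mathbf w;z)].
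$$

The second claim holds because $R$ is $2M$-Lipschitz in $\mathbf w$. □

### 2.2. Related Work

The closest analysis is that of Natole et al. (2018), and we know of no later, shorter proof of their theorem. Dan & Sahoo (2019) reuse its lemmas for a variance-reduced method. Lei & Ying (2019) obtain unbiased gradients from a three-term expansion of the loss and prove high-probability bounds for a different algorithm. The case $y=1$ of (1) appears in Yuan et al. (2020, Appendix D). Exchanging two samples is a standard device for U-statistics.

Inequality (4) below is a variant of Lemma 2(i) of Natole et al. (2018), and similar estimates appear in Rosasco et al. (2014). The latter paper already obtains $\mathcal O(1/T)$ for the last iterate of a stochastic proximal method, under a different noise condition and with suitably large steps. Such estimates are usually solved by unrolling, by a version of Chung's lemma (see Jiang et al., 2024), or by verifying a guessed bound inductively. The induction of Nemirovski et al. (2009, Section 2.1), for gradients with uniformly bounded second moment, ends in a bound of the same shape as our Theorem 2.

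The idea of replacing an additive recursion by a maximum comes from the theory of input-to-state stability (Grüne & Kellett, 2014; Noroozi et al., 2016). Our contribution is to put SPAM in this form, with a threshold proportional to the step size, so that one inequality gives both rates. No result from these papers is used in the proofs.

## 3. Convergence Analysis

Let $\mathbf w^*$ be the minimizer of $f+\Omega$, and write

$$
r_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2,\qquad \sigma_*^2=\mathbb E\|G(\mathbf w^*;z)-\nabla f(\mathbf w^*)\|^2 .
$$

We abbreviate the constants $C_{\beta,M}$, $\widetilde C_{\beta,M}$ and $\bar C_{\beta,M}$ of Natole et al. (2018), in that order, as

$$
\gamma=\frac{\beta}{128M^4},\qquad \mu=\frac{\beta}{(1+\beta\gamma)^2},\qquad c=\mu\gamma .
$$

Note that $\mu\le\beta$ and $c\le\frac14$. Both rates come from the next lemma.

**Lemma 2.** *Under (A1) and (A2), if $\eta_t\le\gamma$, then*

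$$
r_{t+1}\le\max\Big\{(1-\mu\eta_t)\,r_t,\ \frac{4\sigma_*^2}{\beta}\,\eta_t\Big\}.\tag{3}
$$

*Proof.* Put $\mathbf e_t=\mathbf w_t-\mathbf w^*$, $\mathbf g=G(\mathbf w_t;z_t)-\nabla f(\mathbf w^*)$ and $h=\beta\eta_t$. Optimality of $\mathbf w^*$ gives $\xi^*:=-\nabla f(\mathbf w^*)\in\partial\Omega(\mathbf w^*)$. Optimality in (2) gives a subgradient $\xi\in\partial\Omega(\mathbf w_{t+1})$ with

$$
\mathbf e_{t+1}+\eta_t(\xi-\xi^*)=\mathbf e_t-\eta_t\mathbf g .
$$

We take the expected squared norm of each side. On the left, $\langle\mathbf e_{t+1},\xi-\xi^*\rangle\ge\beta\|\mathbf e_{t+1}\|^2$ by (A1). On the right, $z_t$ is independent of $\mathbf w_t$, so Lemma 1 and the convexity of $f$ give

$$
\mathbb E\langle\mathbf e_t,\mathbf g\rangle=\mathbb E\langle\mathbf e_t,\nabla f(\mathbf w_t)-\nabla f(\mathbf w^*)\rangle\ge0,
$$

$$
\mathbb E\|\mathbf g\|^2\le2\,\mathbb E\|G(\mathbf w_t;z_t)-G(\mathbf w^*;z_t)\|^2+2\sigma_*^2\le32M^4r_t+2\sigma_*^2 .
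$$

Therefore

$$
(1+2h)\,r_{t+1}\le(1+32M^4\eta_t^2)\,r_t+2\sigma_*^2\eta_t^2 .\tag{4}
$$

This holds for any step size, so in particular every $r_t$ is finite.

Now let $\eta_t\le\gamma$, so that $32M^4\eta_t^2\le h/4$. If $r_{t+1}\le4\sigma_*^2\eta_t/\beta$, there is nothing to prove. Otherwise the last term of (4) is at most $\frac h2r_{t+1}$ and can be absorbed on the left. Since $1+3h/2\le(1+\beta\gamma)^2$, this leaves

$$
r_{t+1}\le\frac{1+h/4}{1+3h/2}\,r_t\le\Big(1-\frac{h}{1+3h/2}\Big)r_t\le(1-\mu\eta_t)\,r_t .\qquad\square
$$

We first treat polynomially decaying step sizes. The main result, Theorem 2, does not depend on this case.

**Theorem 1.** *Assume (A1) and (A2), and let $\eta_t=\gamma t^{-\theta}$ with $\theta\in(0,1)$. Set*

$$
\delta=1-\theta,\qquad A=e^{c/\delta}\Big(\frac{\theta}{ce}\Big)^{\theta/\delta},\qquad B=\frac{2^{\theta+2}\sigma_*^2\gamma}{\beta}.
$$

*Then $r_t\le A\max\{r_1,B\}\,t^{-\theta}$ for all $t\ge1$.*

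*Proof.* Let $u_t=t^\theta r_t$ and $\varphi(s)=s^\theta\exp(-cs^\delta/\delta)$. Since $1-ct^{-\theta}\le\exp(-c\int_t^{t+1}s^{-\theta}ds)$, multiplying (3) by $(t+1)^\theta$ gives

$$
u_{t+1}\le\max\Big\{\frac{\varphi(t+1)}{\varphi(t)}\,u_t,\ B\Big\},\qquad\text{so}\qquad u_t\le\max\{r_1,B\}\,\max_{1\le k\le t}\frac{\varphi(t)}{\varphi(k)} .
$$

On $(0,\infty)$, the function $\varphi$ increases up to $s_*=(\theta/c)^{1/\delta}$ and then decreases. Thus $\varphi(k)\ge\min\{\varphi(1),\varphi(t)\}$, and each ratio is at most $\varphi(s_*)/\varphi(1)=A$. □

This implies Theorem 2 of Natole et al. (2018), constants included. Their bound is

$$
r_{T+1}\le\Big[Ar_1+2\sigma_*^2\gamma^2\Big(D+\frac{18}{c}+1\Big)\Big]T^{-\theta},\qquad D=\frac{9}{\delta2^\delta}\big(ce(1-2^{-\delta})\big)^{-1/\delta},
$$

so it suffices to check that $AB\le2\sigma_*^2\gamma^2D$. From $c\le\beta\gamma$ we get $AB\le2\sigma_*^2\gamma^2\cdot2^{\theta+1}A/c$. As $e^c(1-2^{-\delta})\le e^{1/4}/2<1$, we also have

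$$
\frac{2^{\theta+1}A}{cD}=\frac{4e}{9}\,\delta\,\theta^{\theta/\delta}\big(e^c(1-2^{-\delta})\big)^{1/\delta}\le\frac{2e^{5/4}}{9}<1 .
$$

We now come to the main result. The right-most bound in (5) is Theorem 3 of Natole et al. (2018), with the same step sizes and the same $t_0$.

**Theorem 2.** *Assume (A1) and (A2). Let $\eta_t=\frac1{\mu(t+1)}$ and $t_0=\lceil1+1/c\rceil$. Then, for all $T\ge t_0-1$,*

$$
\mathbb E\|\mathbf w_{T+1}-\mathbf w^*\|^2\ \le\ \frac1{T+1}\max\Big\{t_0r_{t_0},\ \frac{4\sigma_*^2}{\beta\mu}\Big\}\ \le\ \frac{t_0r_{t_0}}{T}+\frac{4\sigma_*^2}{\mu^2}\,\frac{\log T}{T}.\tag{5}
$$

*Proof.* For $t\ge t_0$ we have $\eta_t\le\gamma$, and multiplying (3) by $t+1$ gives

$$
(t+1)\,r_{t+1}\le\max\Big\{t\,r_t,\ \frac{4\sigma_*^2}{\beta\mu}\Big\}.
$$

The first inequality follows by induction. The second holds because $\mu\le\beta$ and $T\ge1/c\ge4$, so that $\log T\ge1$. □

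The last iterate of SPAM thus converges at the rate $\mathcal O(1/T)$, with no averaging.

The original statement leaves the range of $T$ implicit, and its proof covers $T\ge t_0$. Some restriction is necessary. Take $x\equiv0$, $\Omega=\frac\beta2\|\cdot\|^2$, $\beta^2=128M^4$ and $\mathbf w_1\ne0$. Then $\mathbf w^*=0$, $\sigma_*=0$, $t_0=5$ and $\mathbf w_{t+1}=\frac{t+1}{t+5}\mathbf w_t$. Hence $r_5=(5/42)^2r_2$, and the bound $r_2\le5r_5$ for $T=1$ fails.

The quantity $r_{t_0}$ can also be bounded in terms of the starting point. By (4), step $t$ multiplies $r_t+\sigma_*^2/(16M^4)$ by at most $1+32M^4\eta_t^2$. Since $\sum_t\eta_t^2\le\mu^{-2}$,

$$
r_{t_0}\le\Big(r_1+\frac{\sigma_*^2}{16M^4}\Big)\exp\Big(\frac{32M^4}{\mu^2}\Big).
$$

## 4. Conclusion

The convergence of SPAM rests on two facts. Its search direction is unbiased because the pairwise residual is antisymmetric. Its noise term is absorbed by strong convexity whenever the error exceeds a multiple of the step size. Together they give both convergence theorems of Natole et al. (2018), and the main one without its logarithm.

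Like the original analysis, ours assumes that $p$ and the two class means are known. We leave open whether an inequality as simple as (3) holds when they are estimated from the data stream.
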